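# A Capacity Lower Bound without Interference Accumulation for Weakly Nonlinear, Ideally Amplified WDM Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a capacity lower bound for one channel of a WDM system governed by the stochastic nonlinear Schrödinger or Manakov equation, with ideal distributed amplification. The other channels carry unknown Gaussian signals that have a smooth spectrum and lie beyond a guard band. Let $\varepsilon$ be the nonlinear phase per dispersion length and $\ell$ the link length in dispersion lengths. For periodic frames of $n$ symbols with $\max(\ell,\varepsilon^{-\eta})\le n\le\varepsilon^{-2+\eta}$, where $\eta>0$ is fixed, the capacity is at least $-\log(\mathrm{SNR}^{-1}+\varepsilon^2)-K$, with $K$ independent of distance, power and noise level. The customary estimate has $\varepsilon^2\ell$ in place of $\varepsilon^2$. For weak amplifier noise and high rates, the achievable normalized distance is therefore raised to the power $3/2$, up to a constant factor.

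## 1. Introduction

How far a fiber can carry a given rate is a basic question of optical communications. In a wavelength-division multiplexed (WDM) network, a user does not know the signals in the other channels, and the Kerr effect turns them into interference [1–3]. In first-order perturbation theory the variance of this interference is proportional to the link length [3,4]. Treating it as white Gaussian noise gives the rate

$$\log\frac{1}{\sigma^2+c\,\varepsilon^2\ell}+O(1),\qquad \sigma^2=\frac1{\mathrm{SNR}}=\frac{\nu\ell}{\varepsilon}. \tag{1}$$

Here $\ell$ is the normalized length, $\varepsilon$ is the normalized launch power, and $\nu$ measures the amplifier noise. The maximum over $\varepsilon$ is $\log(\nu^{-2/3}/\ell)+O(1)$. This is the "nonlinear Shannon limit", which loses one bit with each doubling of the distance.

Dar, Shtaif and Feder [5] observed that much of the interference is a slowly varying phase. Removing it gained about 0.7 bit/s/Hz, and about a factor of two in distance. Frequency-resolved phase and polarization tracking raised the gain to about one bit [6]. Further gains came from correlated additive-noise models [7] and from sequence selection [8]. These bounds are evaluated by simulation for particular links, and to our knowledge none has been shown to change the dependence on $\ell$ in (1). They leave open how much of the accumulated interference is really noise. In the other direction, $\log(1+\mathrm{SNR})$ is an upper bound for a discretized model [9].

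We show that, with ideal distributed amplification, **the factor $\ell$ can be removed from the interference term of (1)**. The result holds for the full propagation equation in one or two polarizations, with noise injected along the fiber and no cooperation between users. It requires periodic frames, Gaussian interferers with a smooth spectrum, and a guard band. It covers lengths up to $\varepsilon^{-2+\eta}$, almost the length at which the rate (1) vanishes, and so it allows an arbitrarily large total nonlinear phase $\varepsilon\ell$. We do not prove a matching upper bound, and we do not compute the additive constant.

The reason for the result is integrability. Yousefi and Kschischang [10] used integrability to propose an interference-free multiplexing scheme in which all users share a nonlinear multiplexer. We keep the ordinary linear multiplexer. The recursion operator of the equation [11] shows that the derivative of the received signal with respect to the interferers solves a Sylvester equation. Apart from a term of bounded rank, its source terms sit at the two ends of the link. Such equations force singular values to decay [12], and a volume estimate in the manner of Yomdin [13] turns that decay into a rate.

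We also need the perturbation expansion to remain valid up to length $\varepsilon^{-2+\eta}$. The closest result known to us is Vassilev's [14], which reaches lengths of almost $\varepsilon^{-5/4}$ by counting diagrams, in a setting that includes other dispersion laws and frame lengths. We use an operator argument instead.

## 2. Channel capacity with correlated interference

### The channel and the bound

Let $T$ be the symbol duration and $P$ the power per polarization. We measure time in units of $T/2\pi$ and distance in units of $L_D=T^2/(2\pi^2|\beta_2|)$, and put $\varepsilon=\gamma PL_D$. The field $u(z,t)\in\mathbb C^d$, where $d\in\{1,2\}$, is periodic over a frame of $n$ symbols, with $n$ odd:

$$u=n^{-1/2}\sum_{k\in\mathbb Z/n}u_ke^{ikt},\qquad \|u\|^2=\sum_k|u_k|^2=\frac1{2\pi}\int_0^{2\pi n}|u|^2dt .$$

With $D=-i\partial_t$, the field obeys

$$\partial_zu=i\partial_t^2u+i\varepsilon|u|^2u+\sigma\ell^{-1/2}\sqrt{\chi(D)}\,\partial_zW,\qquad u(0)=X+\sqrt{\rho_I(D)}\,V . \tag{2}$$

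The components of the $W_k$ are independent standard complex Brownian motions. Those of the $V_k$ are independent standard complex Gaussians. The spectra $\chi$ and $\rho_I$ are fixed, nonnegative, compactly supported $C^2$ functions. The noise spectrum $\chi$ equals one on the WDM band. The spectrum $\rho_I$ of the interferers vanishes for $|k|<\frac12+\Delta$, where $\Delta>0$ is the guard band. We never use the sign of the nonlinear term, so normal dispersion is covered as well.

Let $\Pi_0$ project onto the $n$ frequencies with $|k|<\frac12$. The input $X$ lies in this band and satisfies $\mathbb E\|X\|^2\le dn$. The receiver sees only $Y=\Pi_0u(\ell)$. The variables $X,V,W$ are independent, and so are different frames. The capacity in nats per symbol and polarization is

$$\mathcal C=\frac1{dn}\sup I(X;Y).$$

**Theorem 1.** *Fix $d,\rho_I,\chi$ and $0<\eta<1$. There is a constant $K$ such that, for all $0<\varepsilon\le1$, $0\le\sigma\le1$, $\ell\ge1$ and*

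$$\max(\ell,\varepsilon^{-\eta})\le n\le\varepsilon^{-2+\eta},$$

*the capacity satisfies*

$$\mathcal C\ \ge\ \log\frac1{\sigma^2+\varepsilon^2}-K. \tag{3}$$

The walk-off memory is of order $\ell$ symbols. The theorem allows $n/\ell\to\infty$, so it does not depend on interferers wrapping around a short frame.

Below, $C$ denotes constants that depend only on $d,\rho_I,\chi,\eta$. We may assume that $n$ is large, since otherwise $\varepsilon$ is bounded below and (3) is trivial. With $\delta=\eta/8$ we have

$$n^{-1/\eta}\le\varepsilon\le n^{-1/2-2\delta}.$$

Operators are real-linear. We write $s_i$ for singular values and $\|\cdot\|_p$ for the Schatten (quasi-)norm.

We take $X$ to be circular Gaussian with independent components and spectrum $\rho_0(k)=\cos^4(\pi k)$ on $|k|\le\frac12$. Since $\prod_{|k|<1/2}\cos\pi k=2^{1-n}$, its density is at most $C^n$.

### The perturbation expansion

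Put $\rho=\rho_0+\rho_I$, $\rho_z=\rho+\sigma^2(z/\ell)\chi$ and $m(z)=n^{-1}\sum_k\rho_z(k)$. Remove the dispersion and the mean phase by writing

$$u(z)=e^{i\varepsilon(d+1)\int_0^zm}\,U_z\,a(z),\qquad U_z=e^{iz\partial_t^2}.$$

Then

$$a(z)=g(z)+\varepsilon\int_0^z\mathcal N_\zeta(a(\zeta))\,d\zeta,\qquad \mathcal N_z(a)=iU_z^{-1}\big(|U_za|^2U_za\big)-i(d+1)m(z)a. \tag{4}$$

Here $g(z)=u(0)+\sigma\ell^{-1/2}\sqrt{\chi(D)}\,B(z)$, and $B$ has the law of $W$ and is independent of $u(0)$. The output is a fixed unitary image of $\Pi_0a(\ell)$, so from now on $Y=\Pi_0a(\ell)$.

Let $\sum_j\varepsilon^ja^{(j)}$ be the formal solution of (4). Each $a^{(j)}$ is a polynomial in $g$ of degree at most $2j+1$, and its frequencies are bounded in terms of $j$. Let $S^{(j)}$ be its derivative with respect to $u(0)$, with $m$ held fixed. A subscript $\circ$ marks the case $\sigma=0$. Let $\Pi_*$ project onto $|k|\le3\max\{|k'|:k'\in\operatorname{supp}\rho\}$.

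The following statement about propagation is proved in Section 3.

**Proposition 2.** *There is an integer $J=J(\eta)$ such that, with probability at least $1-C/n$,*

$$\varepsilon^j\big(\|a_\circ^{(j)}(\ell)\|+\|S_\circ^{(j)}(\ell)\Pi_*\|_2\big)\le Cn^{1/2-j\delta}\quad(0\le j\le J),$$

$$\Big\|a(\ell)-\sum_{j\le J}\varepsilon^ja_\circ^{(j)}(\ell)\Big\|\le C(\sigma+\varepsilon)\sqrt n .$$

For the launch field $u_0=x+\sqrt{\rho_I(D)}\,v$, where $v$ is indexed by the frequencies with $\rho_I>0$, define

$$F(x,v)=\Pi_0\sum_{j\le J}\varepsilon^ja_\circ^{(j)}(\ell),$$

$$Q(x,v)=\frac1{C_1n}\Big[\|v\|^2+\sum_{j\le J}(\varepsilon n^\delta)^{2j}\big(\|a_\circ^{(j)}(\ell)\|^2+\|S_\circ^{(j)}(\ell)\Pi_*\|_2^2\big)\Big].$$

Both are polynomials of bounded degree in $O(n)$ real variables. Put $\theta=\sigma+\varepsilon$. For a large constant $C_1$ and $R=\sqrt{C_1n}$, Proposition 2 shows that the event

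$$\mathcal G=\{Q(X,V)\le1,\ \|Y-F(X,V)\|\le\theta R\}$$

has probability at least $1-C/n$.

### The interference is confined to few directions

The mean square singular value of the Jacobian $F_v=\partial F/\partial v$ is the quantity that grows with distance in (1). The next lemma shows that the logarithmic mean does not grow.

**Lemma 3.** *If $Q(x,v)\le3$, then $\sum_i\log\big(1+s_i(F_v)/\varepsilon\big)\le Cn$.*

*Proof.* Let $u$ solve (2) without noise. Let $w$, with band-limited initial value, solve the linearized equation

$$w_z=iw_{tt}+i\varepsilon\big(|u|^2w+(u^*w+w^*u)u\big), \tag{5}$$

where $^*$ denotes the conjugate transpose. Suppose that the matrix $wu^*+uw^*$ has zero mean in $t$ at $z=0$. This restricts $w(0)$ to a subspace $\mathcal W$ of real codimension at most $d^2$, which does not depend on $\varepsilon$.

Linearize the conservation law $\partial_z(uu^*)=i\partial_t(u_tu^*-uu_t^*)$. This gives a periodic Hermitian matrix function $\Theta$, with zero mean at $z=0$, such that

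$$\Theta_t=wu^*+uw^*,\qquad \Theta_z=i(w_tu^*+u_tw^*-wu_t^*-uw_t^*).$$

Put $G=\frac12(\Theta+(\operatorname{tr}\Theta)I)$. We check the classical fact that $i(w_t+\varepsilon Gu)$ again solves (5). A function $iy$ solves (5) exactly when

$$\mathcal Ly:=y_z-iy_{tt}-i\varepsilon\big(|u|^2y+(u^*y-y^*u)u\big)=0 .$$

Differentiating (5) in $t$ gives $\mathcal Lw_t=i\varepsilon Z$, where

$$Z=(|u|^2)_t\,w+(u^*w+w^*u)u_t+(u_t^*w+w^*u_t+2w_t^*u)u .$$

Since $G$ is Hermitian and $\Theta_z-i\Theta_{tt}=-2i(wu_t^*+uw_t^*)$,

$$\mathcal L(Gu)=(G_z-iG_{tt})u-2iG_tu_t=-iZ .$$

Hence $\mathcal L(w_t+\varepsilon Gu)=0$.

Let $\partial_t^{-1}$ be the multiplier $1/(ik)$, set to zero at $k=0$. Define

$$\mathcal K(f,h)w=\tfrac i2\big(\Xi+(\operatorname{tr}\Xi)I\big)f,\qquad \Xi=\partial_t^{-1}(wh^*+hw^*).$$

Write $a=a(\ell)$ and $U=U_\ell$, and let $S$ be the derivative of $a$ with respect to $u_0$. Comparing the new solution at $z=0$ and $z=\ell$ gives, for $w\in\mathcal W$,

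$$(SD-DS)w=\varepsilon\big[S\,\mathcal K(u_0,u_0)-U^{-1}\mathcal K(Ua,Ua)\,US\big]w-i\varepsilon\Gamma a. \tag{6}$$

Here $\Gamma$ is the mean of $G$ at $z=\ell$, a constant Hermitian matrix that depends on $w$ and $\varepsilon$. Note that (6) contains no integral along the fiber.

Both sides of (6) are smooth in $\varepsilon$. Sum their Taylor terms at $\varepsilon=0$ through order $J$. Let $\Pi_I$ project onto the frequencies with $\rho_I>0$, and put $\Phi=\Pi_0\sum_{j\le J}\varepsilon^jS_\circ^{(j)}(\ell)\Pi_I$. We obtain

$$\Phi D-D\Phi=\varepsilon M+M'. \tag{7}$$

The operator $M$ is the bracket in (6), truncated at order $J-1$ and placed between $\Pi_0$ and $\Pi_I$. The operator $M'$ has rank at most $d^2(J+1)$, because it maps $\mathcal W$ into the span of the vectors $i\Gamma\,\Pi_0a_\circ^{(j)}$ with $j<J$ and $\Gamma$ Hermitian.

Up to factors of norm at most $C$, each of the boundedly many terms of $M$ is a product of four operators, all acting on a bounded band:

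- One is $\varepsilon^jS_\circ^{(j)}\Pi_*$, whose $2$-norm is at most $C\sqrt n$.
- Two are multiplications by functions $f$ with $\|f\|\le C\sqrt n$. Each has $2$-norm at most $C\sqrt n$, since the band has at most $Cn$ basis functions and each is mapped to a function of norm at most $C\|f\|/\sqrt n$.
- One is $\partial_t^{-1}$, whose $\frac23$-norm is at most $Cn^{3/2}$, since $\sum_{0<|k|\le C}|k|^{-2/3}\le Cn$.

We use two standard facts [15]. Hölder's inequality holds for Schatten quasi-norms with all positive exponents. By Rotfel'd's inequality, $A\mapsto\sum_i\varphi(s_i(A))$ is subadditive whenever $\varphi$ is concave and increasing with $\varphi(0)=0$. Together they give

$$\sum_is_i(M)^{1/3}\le Cn.$$

In particular $\|M\|\le Cn^3$, and (7) gives $\|M'\|\le Cn^3$.

The guard band lets us solve (7):

$$\Phi=\sum_{p\ge0}D^p(\varepsilon M+M')D^{-p-1},\qquad \|D^p\Pi_0\|\,\|D^{-p-1}\Pi_I\|\le2(1+2\Delta)^{-p}.$$

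Apply Rotfel'd's inequality with $\varphi(s)=\log(1+s/\varepsilon)$, and use $\log(1+s)\le3s^{1/3}$ on the terms containing $M$. Then

$$\sum_i\log\Big(1+\frac{s_i(\Phi)}\varepsilon\Big)\le\sum_{p\ge0}\Big[Cn(1+2\Delta)^{-p/3}+C\log\Big(1+\frac{Cn^3}{\varepsilon(1+2\Delta)^p}\Big)\Big]\le Cn+C\log^2n .$$

Finally, $F_v=\Phi\sqrt{\rho_I(D)}$ and $\rho_I$ is bounded. ∎

### From singular values to a rate

**Lemma 4.** *Let $f:\mathbb R^N\to\mathbb R^{N'}$ and $q:\mathbb R^N\to\mathbb R$ be polynomials of degree at most $r\ge1$, with $q(v)\ge|v|^2/R^2$. For $s>0$, the set $\mathcal T=\{f(v)+sy:\ q(v)\le1,\ |y|\le R\}$ satisfies*

$$\operatorname{vol}\mathcal T\le2^{N+N'}r^N\operatorname{vol}(B^{N'}_{2R})\,\sup_{q\le3}\det(s^2I+f_vf_v^T)^{1/2},$$

*where $B^{N'}_{2R}$ is the ball of radius $2R$ in $\mathbb R^{N'}$.*

*Proof.* By Sard's theorem, the map

$$\Psi(v,y)=\nabla q(v)-\frac{2}{sR^2}f_v^Ty$$

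has a regular value $b$ with $|b|\le1/(4R)$. Given a point of $\mathcal T$, minimize $q(v)-b\cdot v+|y|^2/R^2$ over all its representations $f(v)+sy$. The minimum is attained and is at most $9/4$. Since $|b\cdot v|\le(1+q)/8$, a minimizer lies on

$$\Sigma=\{\Psi=b,\ q+|y|^2/R^2<3\}.$$

This is a manifold of dimension $N'$ inside the ball of radius $2R$, and its image under $(v,y)\mapsto f(v)+sy$ covers $\mathcal T$. The Jacobian of this map on $\Sigma$ is at most the stated determinant.

By the Cauchy–Binet formula, the volume of $\Sigma$ is at most the sum of the volumes of its projections onto the coordinate $N'$-planes, counted with multiplicity. There are at most $2^{N+N'}$ such planes. A regular preimage under a projection is a nondegenerate solution of $N$ equations of degree at most $r$ in $N$ unknowns. Bézout's theorem bounds the number of these by $r^N$. ∎

*Proof of Theorem 1.* For $p=1,2,3$ define

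$$\mathcal T_x(p)=\{F(x,v)+y:\ Q(x,v)\le1,\ \|y\|\le p\theta R\}.$$

Apply Lemma 4 with $s=3\theta\ge\varepsilon$ and $N'=2dn$. The ball in that lemma has volume at most $C^n$, so Lemma 3 gives

$$\operatorname{vol}\mathcal T_x(3)\le C^n\theta^{2dn}\quad\text{for every }x. \tag{8}$$

On $\mathcal G$, the output lies in $\mathcal T_X(1)$. We now show that it is unlikely to lie in the set belonging to a fixed input $x_0$.

Fix $v$ and put

$$A=\{x:\ Q(x,v)\le1,\ F(x,v)\in\mathcal T_{x_0}(2)\}.$$

On $A$ we have $\|x\|\le R$. For $0\le\tau\le\theta$, the map $x\mapsto F(x,v)+\tau x$ therefore sends $A$ into $\mathcal T_{x_0}(3)$. The area formula, Bézout's theorem and (8) give

$$\int_A|\det(F_x+\tau I)|\,dx\le C^n\theta^{2dn}. \tag{9}$$

On $A$ we also have $\|F_x-I\|_2^2\le Cn^{1-2\delta}$. By Schur's inequality, all but $Cn^{1-2\delta}$ eigenvalues of $F_x$ are within $\frac12$ of $1$, and these contribute factors of modulus at least $\frac12$ to the determinant. Each remaining eigenvalue $\lambda$ satisfies

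$$\frac1\theta\int_0^\theta\log|\lambda+\tau|\,d\tau\ge\log\frac\theta{2e}\ge-C\log n .$$

By Jensen's inequality, the average of $|\det(F_x+\tau I)|$ over $\tau$ is at least $C^{-n}$. Averaging (9) gives $\operatorname{vol}A\le C^n\theta^{2dn}$. The density of $X$ is at most $C^n$, so

$$\Pr\{Y\in\mathcal T_{x_0}(1)\mid\mathcal G\}\le C^n\theta^{2dn}\quad\text{for every }x_0 .$$

Conditionally on $\mathcal G$, the set $\{(x,y):y\in\mathcal T_x(1)\}$ thus has probability one under the joint law, and at most $C^n\theta^{2dn}$ under the product of the marginals. Data processing gives $I(X;Y\mid\mathcal G)\ge2dn\log(1/\theta)-Cn$. Moreover,

$$I(X;Y)\ge\Pr(\mathcal G)\,I(X;Y\mid\mathcal G)-\log2 .$$

Since $\Pr(\mathcal G)\ge1-C/n$, $\log(1/\theta)\le C\log n$ and $\theta^2\le2(\sigma^2+\varepsilon^2)$, the bound (3) follows. ∎

## 3. Propagation analysis and results

We first bound the terms of the expansion. We then show that the expansion describes the true field, which proves Proposition 2, and finally we optimize the launch power.

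### Size of the perturbation terms

**Lemma 5.** *Let $\rho$ and $\chi$ be any nonnegative spectra with $C^2$ norms at most $C_0$, supported in a union of $C_0$ unit intervals. Let $0\le\sigma\le1$, $1\le\ell\le n$ and $n\ge3$. Then*

$$\mathbb E\|a^{(j)}(z)\|^2\le Cn\,(n\log^4n)^j\qquad(0\le z\le\ell),$$

*where $C$ depends only on $j$ and $C_0$.*

*Proof.* Up to order $j$, only signed sums of at most $2j+1$ frequencies from the supports occur. We may therefore restrict all frequencies to a set covered by $C$ unit intervals. It suffices to bound the mean square of each Fourier component by $C(n\log^4n)^j$.

**Step 1: Wick calculus.** A *leg* is a triple $\xi=(k,\alpha,\varsigma)$ consisting of a frequency, a polarization and a sign. The variable $a_\xi$ is the $\alpha$ component of $a_k$ if $\varsigma=1$, and its conjugate if $\varsigma=-1$. The leg $\bar\xi$ has the opposite sign. For a tuple of legs put

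$$\kappa(\boldsymbol\xi)=\sum_i\varsigma_ik_i,\qquad\Omega(\boldsymbol\xi)=\sum_i\varsigma_ik_i^2.$$

Let

$$H_\zeta(a)=\frac1{2n}\sum_{k_1+k_3=k_2+k_4}e^{-i\zeta(k_1^2-k_2^2+k_3^2-k_4^2)}(a_{k_2}^*a_{k_1})(a_{k_4}^*a_{k_3}).$$

By the choice of $m$, the component $\mathcal N_\zeta(g(\zeta))_\xi$ is the Wick-ordered polynomial $i\varsigma:\!\partial_{\bar\xi}H_\zeta\!:$ in $g(\zeta)$.

Let $f_\zeta$ be the formal series for one component of $a(z)$ when the nonlinearity acts only on $[\zeta,z]$. Its coefficients are polynomials in the values $g(z')$ with $z'\ge\zeta$. Lowering $\zeta$ by $d\zeta$ shifts all these values by $\varepsilon\mathcal N_\zeta(g(\zeta))\,d\zeta$. Hence

$$-\partial_\zeta f_\zeta=\varepsilon\mathcal A_\zeta f_\zeta,\qquad\mathcal A_\zeta=i\sum_\xi\varsigma:\!\partial_{\bar\xi}H_\zeta\!:\partial_\xi,$$

where the last $\partial_\xi$ differentiates along a common shift of all the values of $g_\xi$.

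Let $\mathcal H=\mathbb C\oplus L^2[0,\ell]$ and $e_\zeta=(1,\ell^{-1/2}1_{[0,\zeta]})$, so that $\|e_\zeta\|^2\le2$. The variable $g_\xi(\zeta)$ is the image of $x_\xi(\zeta)=\delta_\xi\otimes e_\zeta$ under a bounded linear map from $\mathbb C^{\rm legs}\otimes\mathcal H$ to Gaussian variables. We represent each polynomial in $g$ as the Wick ordering of a sum of symmetric tensors over this space. For bounded degree, its root mean square is at most $C$ times the tensor norm [16]. The derivative $\partial_\xi$ becomes the annihilation operator of $\delta_\xi\otimes e_0$. Thus $\partial_\xi x_\xi(\zeta)=1$ and $\sum_{\boldsymbol\xi}\|\partial_{\boldsymbol\xi}f\|^2\le C\|f\|^2$.

For all $z'\ge\zeta$, the covariance $\mathbb E\,g_{\bar\xi}(\zeta)g_\xi(z')$ equals $\rho_\zeta(k)$. The Wick product formula [16] therefore gives, on tensors, $\mathcal A_\zeta=\sum_{r=1}^4\mathcal A^r_\zeta$ with

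$$\mathcal A^r_\zeta=\frac i{r!}\sum_{\xi_1,\dots,\xi_r}c(\boldsymbol\xi)\,(\partial_{\bar\xi_1}\cdots\partial_{\bar\xi_r}H_\zeta)(x(\zeta))\,\partial_{\boldsymbol\xi},\qquad c(\boldsymbol\xi)=\sum_{i=1}^r\varsigma_i\prod_{i'\ne i}\rho_\zeta(k_{i'}). \tag{10}$$

By a *vertex of type $r\to r'$* we mean an operator

$$n^{1-(r+r')/2}\sum b(\boldsymbol\xi,\boldsymbol\xi')\,e^{i\zeta(\Omega(\boldsymbol\xi)-\Omega(\boldsymbol\xi'))}\,x_{\xi'_1}(\zeta)\cdots x_{\xi'_{r'}}(\zeta)\,\partial_{\xi_1}\cdots\partial_{\xi_r}.$$

The sum is over tuples with equal $\kappa$ and equal sums of signs. The weight $b$ is a polynomial in $\zeta/\ell$ with bounded degree and coefficients. Thus $\mathcal A^r$ is a vertex of type $r\to4-r$. For each value of $\kappa$, the coefficient matrix has at most $Cn^{r-1}\cdot n^{r'-1}$ entries. Its Hilbert–Schmidt norm shows that a vertex has norm at most $C$ if $r,r'\ge1$. If $r'=0$, the same count gives the bound $C\sqrt n$.

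**Step 2: integration along the fiber.** We use the factorization of Kato and the dyadic splitting of Christ and Kiselev [17]. Say that a family of operators indexed by $\zeta\in[0,\ell]$ has *size* $\mu$ if it is a sum of at most $C$ products $\mathsf L(\zeta)^*\mathsf R(\zeta)$ such that

$$\int_0^\ell\|\mathsf R(\zeta)f\|^2d\zeta\le\beta_{\mathsf R}^2\|f\|^2,\qquad\sup_\zeta\|\mathsf R(\zeta)\|\le\beta_{\mathsf R},$$

the same holds for $\mathsf L$, and $\beta_{\mathsf L}\beta_{\mathsf R}\le C\mu$. Taking $\mathsf L=I$ shows that a family of norm at most $\mu$ has size $\ell\mu\le n\mu$.

An integral of a product of $p$ families, of sizes $\mu_1,\dots,\mu_p$, over ordered positions $\zeta_p<\dots<\zeta_1<z$ has norm at most

$$C(\log n)^p\mu_1\cdots\mu_p. \tag{11}$$

To see this, factor the integral through the following operators on $L^2(d\zeta)$:

$$h\mapsto\mathsf R_{i+1}(\zeta)\int_\zeta^z\mathsf L_i(\zeta')^*h(\zeta')\,d\zeta' .$$

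Split the triangle $\zeta<\zeta'$ into $O(\log n)$ generations of dyadic squares and a remainder inside the diagonal squares of side at most one. Within a generation the squares have disjoint projections, so each generation has norm at most $\beta_{\mathsf R_{i+1}}\beta_{\mathsf L_i}$. The remainder has the same bound by the pointwise estimates. This proves (11).

To factor $\mathcal A^r$, fix the signs, the polarizations and the power of $\zeta/\ell$, and take

$$\mathsf R(\zeta)f=\Big(n^{(1-r)/2}\sum_{\kappa(\boldsymbol\xi)=\kappa}c(\boldsymbol\xi)\,e^{i\zeta\Omega(\boldsymbol\xi)}\partial_{\boldsymbol\xi}f\Big)_\kappa .$$

Here $c$ stands for the coefficient of that power, and $\|\mathsf R(\zeta)\|\le C$. Majorize $1_{[0,n]}$ by a nonnegative function with integral at most $Cn$ and spectrum in $[-1/n,1/n]$. Expanding the square gives

$$\int_0^\ell\|\mathsf Rf\|^2d\zeta\le Cn^{2-r}\Big(\sup_{\kappa,\lambda}\sum_{\kappa(\boldsymbol\xi)=\kappa,\ |\Omega(\boldsymbol\xi)-\lambda|\le1/n}|c(\boldsymbol\xi)|^2\Big)\|f\|^2. \tag{12}$$

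The factor $\mathsf L$ has the same form, with $r'=4-r$ legs and weight one, except that it annihilates $\delta_\xi\otimes e_\zeta$. It also satisfies (12): apply the estimate to the $\mathcal H^{\otimes r'}$-valued slices of $f$, and then pair with $e_\zeta^{\otimes r'}$.

There are four cases for the count in (12).

- For one leg, $\beta^2\le Cn$.
- For two legs of equal sign, $\Omega=\pm\frac12(\kappa^2+(k_1-k_2)^2)$. There are at most $C\sqrt n$ terms, so $\beta^2\le C\sqrt n$.
- For two legs of opposite sign, $\beta^2\le Cn$ with weight one. With the weight in (10), however, $|c|=|\rho_\zeta(k_1)-\rho_\zeta(k_2)|\le C\min(1,|\kappa|)$, and the same bound holds for each coefficient in $\zeta/\ell$. Since $\Omega=\kappa(k_1+k_2)$, there are at most $C(1+1/|\kappa|)$ terms when $\kappa\neq0$. Hence $\beta^2\le C$.
- For three legs with signs $\pm(+,-,+)$, we have $\pm\Omega=\kappa^2-2pq$, where $p=k_1-k_2$ and $q=k_3-k_2$. The number of terms is at most $Cn+C\sum_{p\ne0}(1+1/|p|)\le Cn\log n$, so $\beta^2\le C\log n$. The same bound on $\beta^2$ holds for more legs, by first fixing all but three such legs.

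Consequently $\mathcal A'=\mathcal A^1+\mathcal A^2+\mathcal A^3$ has size $\sqrt{n\log n}$. A vertex of type $r\to0$ with $r\ge4$ is $\sqrt n$ times one component of such an $\mathsf R$, so it has size $n\sqrt{\log n}$.

**Step 3: removing $\mathcal A^4$.** The bound just obtained for $\mathcal A^4$ is too large for a first-order term. Label its legs with the signs $(+,-,+,-)$ and define $p,q$ as above. Then $\Omega=-2pq$ and

$$c=\rho_\zeta(k_2)\rho_\zeta(k_3)\big(\rho_\zeta(k_4)-\rho_\zeta(k_1)\big)+\rho_\zeta(k_1)\rho_\zeta(k_4)\big(\rho_\zeta(k_2)-\rho_\zeta(k_3)\big).$$

This is a $C^2$ function that vanishes when $p=0$ and when $q=0$. Hence $|c|\le C|\Omega|$, and the same holds for each coefficient in $\zeta/\ell$.

Define $\mathcal B_\zeta$ by replacing $ic$ with $c/\Omega$ in $\mathcal A^4_\zeta$, where $0/0=0$. It is a vertex of type $4\to0$, and

$$\partial_\zeta\mathcal B=\mathcal A^4+\mathcal B',\qquad\|\mathcal B\|\le C\sqrt n,\qquad\|\mathcal B'\|\le C\sqrt n/\ell .$$

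Annihilation operators commute, so $\tilde f_\zeta=e^{\varepsilon\mathcal B_\zeta}f_\zeta$ satisfies

$$-\partial_\zeta\tilde f=\Big[\varepsilon(\mathcal A'-\mathcal B')+\sum_{p\ge1}\frac{\varepsilon^{p+1}}{p!}\operatorname{ad}_{\mathcal B}^p\mathcal A'\Big]\tilde f. \tag{13}$$

We claim that the coefficient of $\varepsilon^p$ in the bracket has size $n^{p/2}\log n$. For $p=1$ this follows from Step 2 and the bound on $\mathcal B'$.

In $[\mathcal B,\mathcal A']$, the operator $\mathcal B$ annihilates $h\ge1$ of the legs created by $\mathcal A'$. The phases of these legs cancel, and they carry $h-1$ free frequencies. The resulting coefficient is $O(n^{-2}n^{h-1})$, which is the normalization of a vertex with $8-2h$ legs. So $[\mathcal B,\mathcal A']$ is a sum of vertices of three kinds:

- Those with $r,r'\ge1$ have norm at most $C$, and hence size $n$.
- Those of type $4\to0$ or $6\to0$ have size $n\sqrt{\log n}$.
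- The vertex of type $2\to0$ vanishes. By invariance under unitary changes of polarization, it has the form $\sum_{k,\alpha}b_k\partial_{(k,\alpha,+)}\partial_{(k,\alpha,-)}$. Each $b_k$ is imaginary, because the weights of $\mathcal B$ are real, those of $\mathcal A'$ are imaginary, and no phase remains. Each $b_k$ is also real, because both operators commute with complex conjugation of polynomials.

This proves the claim for $p=2$. Only vertices of the first kind fail to commute with $\mathcal B$. Hence $\|\operatorname{ad}^p_{\mathcal B}\mathcal A'\|\le Cn^{(p-1)/2}$ for $p\ge2$, which gives size $n^{(p+1)/2}$ and proves the claim.

The terminal value $\tilde f_z=f_z$ has degree one and bounded norm. Iterate (13), apply (11), and use $f_0=e^{-\varepsilon\mathcal B_0}\tilde f_0$. The coefficient of $\varepsilon^j$ in $f_0$ then has norm at most $Cn^{j/2}\log^{2j}n$. ∎

### Accuracy of the expansion

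*Proof of Proposition 2.* Fix

$$A=10+\lceil1/\eta\rceil,\qquad\Lambda=n^{A+3},\qquad J=\lceil(A+5)/\delta\rceil.$$

**Bounds on the terms.** Let $\Pi^b$ project onto $b\le|k|<b+1$, for an integer $b\ge0$. Add $\tau g'$ to $g$, where $g'$ is an independent Gaussian field whose spectrum is a bump equal to one on this set. Then $a^{(j)}$ is a polynomial in $\tau$. Its linear coefficient is $S^{(j)}g'$, because $m$ changes only at order $\tau^2$.

The coefficients of a vector-valued polynomial of bounded degree are at most $C$ times its maximum on $[0,1]$. Lemma 5 therefore gives

$$\mathbb E\|S^{(j)}(z)\Pi^b\|_2^2\le Cn(n\log^4n)^j$$

uniformly in $b$. Viewing $a^{(j)}$ as a polynomial in $\sigma$ gives, in the same way,

$$\mathbb E\|a^{(j)}-a_\circ^{(j)}\|^2\le C\sigma^2n(n\log^4n)^j .$$

By hypercontractivity [16], a Hilbert-space-valued Gaussian polynomial of degree $r$ has $L^p$ norm at most $(p-1)^{r/2}$ times its $L^2$ norm. For $j\ge1$ we pass to the supremum over $z$ by using

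$$\sup_z\|f\|^p\le p\int_0^\ell\|f\|^{p-1}\|\partial_zf\|\,dz .$$

The derivative is cubic in lower-order terms, so this loses only a factor $C_pn^{C/p}$ in $L^p$.

Recall that $\varepsilon\sqrt n\le n^{-2\delta}$. Take $p$ large, and use Markov's inequality and a union bound. With probability at least $1-C/n$,

$$\begin{aligned}\varepsilon^j\big(\|a^{(j)}(z)\|+\|S^{(j)}(z)\Pi^b\|_2\big)&\le Cn^{1/2-j\delta},\\ \varepsilon^j\|a^{(j)}(\ell)-a^{(j)}_\circ(\ell)\|&\le C\sigma n^{1/2-j\delta},\end{aligned}\tag{14}$$

for all $j\le J$, $z\le\ell$ and $b\le2\Lambda$. The case $j=0$ follows from $S^{(0)}=I$ and Gaussian concentration. The same bounds hold for $\sigma=0$, which is the first assertion of the proposition.

**An energy bound.** We have $\|u\|_\infty^2\le C\|u\|\,\|u\|_{H^1}$, uniformly in $n$. For a large constant $C_2$, it follows that

$$\mathcal E(u)=\|u_t\|^2-\frac\varepsilon{4\pi}\int|u|^4dt+C_2(1+\|u\|^2)^3\ \ge\ \tfrac12\|u\|_{H^1}^2 .$$

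The noiseless flow conserves both $\mathcal E$ and $\|u\|$. The noise acts on at most $Cn$ modes. Itô's formula gives $\mathbb E\|u(z)\|^4\le Cn^2$, and it bounds the drift of $\mathcal E$ by $C\ell^{-1}n(1+\|u\|^2)^2$. Hence $\mathbb E\,\mathcal E\le Cn^3$ at every stopping time up to $\ell$. This shows that (2) has a global $H^1$ solution, and that $\sup_z\|u\|_{H^1}\le Cn^2$ with probability at least $1-C/n$. From now on we assume this bound and (14).

**The remainder.** Put $\tilde a=\sum_{j\le J}\varepsilon^ja^{(j)}$, $\tilde S=\sum_{j\le J}\varepsilon^jS^{(j)}$ and $w=a-\tilde a$. Then $w(0)=0$ and $\|w\|_{H^1}\le Cn^2$. Functions in a bounded band satisfy $\|f\|_\infty\le C\|f\|$, while $\|U_zw\|_\infty\le Cn\|w\|^{1/2}$. As long as $\|w\|\le1$, we therefore have

$$\|\partial_zw-\varepsilon\mathcal N_z'(\tilde a)w\|\le Cn^{3/2-J\delta}+Cn^2\|w\|^{3/2}. \tag{15}$$

The operator $\mathcal N_z'$ is $i$ times a symmetric operator, so the linearized flow preserves the form $\omega(f,h)=\operatorname{Re}\langle if,h\rangle$. With $S^\dagger=-iS^Ti$, this gives $S^\dagger S=I$ as formal series in $\varepsilon$. Since $S^{(0)}=I$, also $SS^\dagger=I$.

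Each $S^{(j)}$ changes $|k|$ by at most $C$. By almost orthogonality, (14) bounds the operator norm of $\varepsilon^jS^{(j)}$ on $|k|\le2\Lambda$ by $Cn^{1/2-j\delta}$. The same bound holds for $\varepsilon^jS^{(j)\dagger}$ on $|k|\le\Lambda$.

Fix $z_1$ and a unit vector $f$ supported in $|k|\le\Lambda$, and put $\phi(z)=\tilde S(z)\tilde S(z_1)^\dagger f$. Cancelling the low orders by the formal identities gives

$$\|\phi\|\le Cn,\qquad\|\phi(z_1)-f\|\le Cn^{1-J\delta},\qquad\|\partial_z\phi-\varepsilon\mathcal N_z'(\tilde a)\phi\|\le Cn^{2-J\delta}.$$

In $\partial_z\,\omega(w,\phi)$ the two terms containing $\mathcal N_z'$ cancel. Integrate from $0$ to $z_1$, use (15), and take the supremum over $f$. The part of $w$ at $|k|>\Lambda$ has norm at most $Cn^2/\Lambda$. So $y=\sup_{z\le z_1}\|w(z)\|$ satisfies

$$y\le C\big(n^{4-J\delta}+n^2/\Lambda+n^4y^{3/2}\big)$$

whenever $y\le1$. If $y\le n^{-A}$, the right side is at most $Cn^{-A-1}$. By continuity, $\|w(\ell)\|\le n^{-A}\le\varepsilon$. Together with the second line of (14), this proves the second assertion. ∎

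### Rate versus distance

Let $N_0$ be the noise spectral density added per unit length. Then $\sigma^2=\nu\ell/\varepsilon$, with $\nu=\gamma N_0L_D^2/T$. We now vary the launch power of all the channels together.

**Corollary 6.** *For the channel (2), let $\nu\to0$. In each case below, the power and the frame length can be chosen so that $n/\ell\to\infty$ and the stated bound holds.*

*(a) Fix $b<2/5$. Uniformly for $1\le\ell\le\nu^{-b}$,*

$$\mathcal C\ge\frac23\log\frac1{\nu\ell}-O(1).$$

*(b) Fix $2/5\le b<2/3$. For $\ell=\nu^{-b}$,*

$$\mathcal C\ge\Big(\frac32-o(1)\Big)\log\frac{\nu^{-2/3}}\ell .$$

*Proof.* For (a), take $\varepsilon=(\nu\ell)^{1/3}$, so that $\sigma=\varepsilon$. Then $\ell\le\varepsilon^{-3b/(1-b)}\le\varepsilon^{-2+2\eta}$ for a small fixed $\eta$. Apply Theorem 1 with the largest admissible $n$.

For (b), take $\varepsilon=\ell^{-1/(2-2\eta)}$ and choose $n$ in the same way. Then $\varepsilon^2\le1/\ell\le\nu\ell^{3/2}$ and $\sigma^2=\nu\ell^{3/2+O(\eta)}$. Apply Theorem 1 and let $\eta\to0$ slowly. ∎

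In range (a), the bound loses $2/3$ bit per doubling of the distance, while the nonlinear Shannon limit loses one bit. The gain is $\frac13\log\ell-O(1)$, which is unbounded. At a rate $\mathcal R$, the estimate (1) allows a distance of order $\ell_0=\nu^{-2/3}e^{-\mathcal R}$. Part (a) allows a distance of order

$$\nu^{-1}e^{-3\mathcal R/2}=\ell_0^{3/2},$$

as long as this stays in its range. In range (b), the bound is asymptotically $3/2$ times the nonlinear Shannon limit.

For orientation, the fiber and symbol rate of [5] give $L_D\approx0.23$ km and $\nu\approx4\times10^{-11}$. The boundary $\ell=\nu^{-2/5}$ then corresponds to about 3300 km. Since $K$ is not evaluated, we claim no numerical improvement over [5–8] for a particular link.

## 4. Conclusions

We considered ideal distributed amplification, Gaussian interferers with a smooth spectrum beyond a guard band, and periodic frames in the range of Theorem 1. Under these assumptions, nonlinear interference costs no more than an additive noise of variance $O(\varepsilon^2)$ and a bounded number of nats, for all lengths up to $\varepsilon^{-2+\eta}$. The interference power grows with distance, but the growth is confined to few directions in signal space. The doubling of distance found in [5] thus becomes an unbounded factor as the amplifier noise decreases.

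We expect the order $\varepsilon^2$ to be optimal when four-wave mixing products of the neighbors fall in the band, but we have not proved this. Frames of unlimited length remain open as well. Lumped amplification breaks the identity (6) and is not covered.
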